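# An extrapolated sSQP method with global quadratic convergence on subanalytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stabilized sequential quadratic programming (sSQP) method for problems with equality constraints and finite bounds. Fernández, Pilotta and Torres globalized it so that every limit point is a Karush-Kuhn-Tucker (KKT) point or a stationary point of the infeasibility. We give a deterministic variant that keeps this property for twice continuously differentiable data. If the data are also subanalytic, for instance polynomial or real analytic, then from every starting point the whole primal sequence converges Q-quadratically, with a bounded number of subproblems per iteration. Either the KKT residual tends to zero R-quadratically, or the limit is an infeasible stationary point of the infeasibility. Accuracy $\varepsilon$ thus costs $O(\log\log(1/\varepsilon))$ subproblems. We assume no constraint qualification, second-order condition, existence of multipliers or isolatedness of solutions. The result is for exact Hessians and exact arithmetic, and its constants depend on the problem and the starting point. No deterministic method has such a rate on all $C^\infty$ problems.

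**Keywords** Stabilized sequential quadratic programming · Global convergence · Quadratic convergence · Degenerate problems · Puiseux series

## 1 Introduction

Let $\Omega=\{x\in\mathbb R^n\mid a\le x\le b\}$, where $a,b\in\mathbb R^n$ and $a<b$. Let $f$ and $h=(h_1,\dots,h_m)$ be twice continuously differentiable near $\Omega$. We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega. \tag{1}$$

Its Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. With $\Pi_\Omega$ the projection onto $\Omega$, its KKT pairs are the zeros of the natural residual

$$\sigma(x,\lambda)=\left\|\begin{bmatrix}\Pi_\Omega(x-\nabla_xL(x,\lambda))-x\\ h(x)\end{bmatrix}\right\|. \tag{2}$$

We also consider the infeasibility problem

$$\underset{x\in\Omega}{\text{minimize}}\ \tfrac12\|h(x)\|^2. \tag{3}$$

Wright [30] introduced the sSQP method to handle degenerate constraints. It converges superlinearly near a KKT pair satisfying the second-order sufficient condition [17]. For equality constraints, a noncritical multiplier is enough [23]. Recent local results concern composite problems [21] and the primal rate [31].

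Fernández, Pilotta and Torres [16] globalized the method through inexact restoration. Their main result [16, Theorem 2] needs no constraint qualification. It says that a limit point is a KKT point when the penalty parameters are bounded, and is stationary for (3) otherwise. It gives neither convergence of the sequence nor a rate. Their Q-linear rate [16, Theorem 4] assumes, among other things, convergence to a feasible point, the strict Mangasarian–Fromovitz condition and second-order sufficiency.

Later work keeps this division between global and local results. Limit points are characterized under weak assumptions in [6, 19, 24, 32]. The superlinear rates of the globalized methods in [20, 24] require the iterates to approach a KKT pair satisfying a second-order condition. Fast convergence to infeasible stationary points is known under nondegeneracy assumptions [11]. For tame data and under a constraint qualification, some SQP methods are known to converge, with rates that can be sublinear [9]. The general complexity bounds in [7, 8] are polynomial in $1/\varepsilon$.

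We show that for subanalytic data the global theorem can include a quadratic rate, with no assumption on the limit. Algorithm 2 below has the following properties.

- For $C^2$ data, every limit point is stationary for (3), and $\sigma$ tends to zero along every subsequence with a feasible limit. If $x^0$ is feasible, so are all limit points (Theorem 2).
- For subanalytic $C^2$ data, the primal sequence converges Q-quadratically and the number of subproblems per iteration is bounded. After $O(\log\log(1/\varepsilon))$ subproblems, the distance to the limit is at most $\varepsilon$. So is $\sigma$ if the limit is feasible (Theorem 4).

To our knowledge, the second property has not been established for any method using only first and second derivatives, even when $h\equiv0$. Its constants are not uniform over problems. It is therefore compatible with the polynomial lower bounds of [12], whose hard instances depend on $\varepsilon$.

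The method follows a path of minimizers of an augmented Lagrangian, and several of its ingredients are classical. Extrapolation along penalty paths of regular problems goes back to Fiacco and McCormick [18]; see also [15]. The closest idea is the power series method of Morgan, Sommese and Wampler [27], who compute a singular endpoint of a homotopy path by fitting a fractional power series to samples of the path. Fractional reparametrizations of central paths are used in [4, 29]. Linear perturbations are known to make stationary points nondegenerate [28]. A different approach, deflation, restores quadratic convergence at isolated singular roots by using higher derivatives [25].

Our contribution is a global scheme that needs to know neither the ramification index of the path, nor its conditioning, nor a suitable perturbation. One integer, the *level*, stands for all three, and it is raised whenever a computable test fails. We prove that it is raised only finitely often.

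Section 2 recalls the facts on subanalytic functions that we use. Section 3 states the algorithm and shows that it is well defined. Section 4 treats $C^2$ data. Section 5 proves boundedness of the level and the main theorem. Section 6 gives examples, and Sect. 7 concludes.

We use the following notation. Norms are Euclidean, and $\nabla h$ is the $n\times m$ matrix of constraint gradients. For $x\in\Omega$, the normal cone is $\mathcal N_\Omega(x)$, and

$$F(x)=\{i\mid a_i<x_i<b_i\},\qquad T(x)=\{d\mid d_i=0\text{ for } i\notin F(x)\}.$$

A *face* is a maximal subset of $\Omega$ on which the same bounds are active. Thus faces are relatively open and partition $\Omega$. Subvectors and principal submatrices are written $g_F$ and $H_{FF}$, and an empty matrix counts as positive definite. Finally,

$$\chi(x,g)=\operatorname{dist}(-g,\mathcal N_\Omega(x)).$$

This function is lower semicontinuous in $(x,g)$, and it is positively homogeneous and 1-Lipschitz in $g$. It satisfies $\|\Pi_\Omega(x-g)-x\|\le\chi(x,g)$.

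## 2 Subanalytic functions

We call a set *definable* if it is globally subanalytic, and a map definable if its graph is. Semialgebraic sets and compact subanalytic sets are definable. So is the restriction to $\Omega$ of a function that is real analytic near $\Omega$.

Any set described by a first-order formula involving definable sets is definable. In particular, derivatives and infima of definable functions are definable. The following facts are standard.

**Theorem 1** [5, 13, 14]

(a) *A definable subset of $\mathbb R$ is a finite union of points and intervals. A discrete definable set is finite. Definable sets are measurable, and those of measure zero are nowhere dense.*

(b) *Let $S\subset(0,1)\times\mathbb R^n$ be definable, with finite fibres over all small $t$. Then, over some interval $(0,\bar t\,]$, the set $S$ is a finite union of graphs of definable maps defined on that interval.*

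(c) *For small $t>0$, a definable function of $t$ either vanishes identically or is a convergent Puiseux series $\sum_{i\ge i_0}c_it^{i/p}$, where $p\in\mathbb N$, $i_0\in\mathbb Z$ and $c_{i_0}\neq0$. In particular, a positive definable function exceeds some power of $t$ for small $t$.*

(d) *A continuous definable map on a compact set is Hölder continuous.*

## 3 Description of the algorithm

Fix a starting pair $(x^0,\lambda^0)\in\Omega\times\mathbb R^m$. For $t>0$ and a *tilt* $v\in\mathbb R^n$, define

$$P_{t,v}(x)=f(x)+t\langle v,x\rangle+\langle\lambda^0,h(x)\rangle+\frac1{2t}\|h(x)\|^2,\qquad \mu_t(x)=\lambda^0+\frac{h(x)}t .$$

The pair $(x,\mu_t(x))$ is the restored point of [16] for the penalty parameter $1/t$. We have

$$\nabla P_{t,v}(x)=\nabla_xL(x,\mu_t(x))+tv,\qquad \nabla^2P_{t,v}(x)=\nabla^2_{xx}L(x,\mu_t(x))+\frac1t\nabla h(x)\nabla h(x)^\top. \tag{4}$$

Our subproblem is the sSQP subproblem [16, (22)], tilted and restricted to the directions of the current face:

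$$\begin{array}{ll}\underset{(d,\lambda)}{\text{minimize}}&\langle\nabla f(x)+tv,d\rangle+\frac12\langle Qd,d\rangle+\frac t2\|\lambda\|^2\\[2pt] \text{subject to}&h(x)+\nabla h(x)^\top d-t(\lambda-\lambda^0)=0,\quad d\in T(x).\end{array} \tag{5}$$

It is always feasible. Put $F=F(x)$ and $B=Q+t^{-1}\nabla h(x)\nabla h(x)^\top$. If $B_{FF}$ is positive definite, eliminating $\lambda$ shows that (5) has a unique solution, given by

$$d_F=-B_{FF}^{-1}\,\nabla P_{t,v}(x)_F. \tag{6}$$

A *Newton step* for $P_{t,v}$ at $x\in\Omega$ replaces $x$ by $x+d$, where $Q=\nabla^2_{xx}L(x,\mu_t(x))$, so that $B=\nabla^2P_{t,v}(x)$. We call the step *defined* if $B_{FF}$ is positive definite and $x+d\in\Omega$.

To measure accuracy, let

$$\vartheta_{t,v}(x)=\max\{-\langle\nabla^2P_{t,v}(x)d,d\rangle\mid d\in T(x),\ \|d\|\le1\},$$

$$E_{t,v}(x)=\max\{\chi(x,\nabla P_{t,v}(x)),\ \vartheta_{t,v}(x),\ P_{t,v}(x)-P_{t,v}(x^0)\}. \tag{7}$$

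The comparison with $x^0$ is a device of Lu and Zhang [26]. The function $E_{t,v}$ is nonnegative and vanishes at every global minimizer of $P_{t,v}$ on $\Omega$. It is lower semicontinuous, because $T(x)\subset T(y)$ for all $y\in\Omega$ near $x$.

Our safeguard is an active-set descent method of the type studied in [1].

**Algorithm 1** (Safeguard) Let $P=P_{t,v}$, a tolerance $\tau>0$, and $x\in\Omega$ with $P(x)\le P(x^0)$ be given.

**Step 1:** *Stopping criterion.* If $E_{t,v}(x)\le\tau$, return $x$.

**Step 2:** *Direction.* Put $g=\nabla P(x)$ and $F=F(x)$. Choose a unit vector $d$ by the first rule that applies.

(i) If $\|g_F\|>\tau/2$, normalize the solution (6), computed with a symmetric $Q$ whose eigenvalues lie in a fixed compact subset of $(0,\infty)$.

(ii) If $\vartheta_{t,v}(x)>\tau$, take $d\in T(x)$ with $\langle\nabla^2P(x)d,d\rangle\le-\tau$ and $\langle g,d\rangle\le0$.

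(iii) Otherwise, take a signed coordinate vector that points from an active bound into $\Omega$ and satisfies $\langle g,d\rangle\le-\tau/(2\sqrt n)$.

**Step 3:** *Line search.* Let $\bar s=\max\{s\mid x+sd\in\Omega\}$. Take the first $s\in\{\bar s,\bar s/2,\dots\}$ with $P(x+sd)\le P(x)-\tau s^2/4$. Replace $x$ by $x+sd$ and go to Step 1.

Next, fix a sequence $\{w^{(i)}\}$ in the unit ball of $\mathbb R^n$ in which every rational point of that ball occurs infinitely often. The tilt at level $j$ is

$$v^{(j)}=w^{(\lfloor\sqrt j\rfloor)}. \tag{8}$$

**Algorithm 2** Throughout, $t_k$ denotes the power $u_k^{\,j_k}$.

**Step 0:** *Initialization.* Set $j_0=1$, $u_0=\Delta_0=1/4$ and $k=0$.

**Step 1:** *Trial point.* Write $j=j_k$, $u=u_k$, $t=t_k$ and $v=v^{(j)}$. If a Newton step below is not defined, or if $\hat x\notin\Omega$, go to Step 3.

- **Step 1.1:** For $i=0,\dots,j^2-1$, set $z_i=u(1-i\,t^j)$. Compute $y^{(i)}$ by $j$ Newton steps for $P_{z_i^j,v}$, starting at $x^k$.
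- **Step 1.2:** Let $\hat x$ be the value at $z=u^2$ of the vector polynomial of degree less than $j^2$ that takes the value $y^{(i)}$ at each $z_i$.
- **Step 1.3:** Compute $x^+$ by $j$ Newton steps for $P_{t^2,v}$, starting at $\hat x$.

**Step 2:** *Acceptance test.* If

$$E_{t^2,v}(x^+)\le t^{2j}\qquad\text{and}\qquad\|x^+-x^k\|\le\Delta_k, \tag{9}$$

call the iteration *successful*, set

$$x^{k+1}=x^+,\quad j_{k+1}=j,\quad u_{k+1}=u^2,\quad \Delta_{k+1}=\min\{u^2,\ j\|x^+-x^k\|^2\},$$

and go to Step 4.

**Step 3:** *Safeguard.* Set $j_{k+1}=j+1$ and $u_{k+1}=\Delta_{k+1}=u$. Obtain $x^{k+1}$ from Algorithm 1 with $P=P_{t_{k+1},v^{(j+1)}}$ and $\tau=t_{k+1}^{\,j+1}$. Start it at whichever of $x^k$ and $x^0$ has the smaller value of $P$.

**Step 4:** *Restoration.* Set $\lambda^{k+1}=\mu_{t_{k+1}}(x^{k+1})$. Increase $k$ by one and go to Step 1.

*Remark 1* Step 1 solves at most $j^3+j$ subproblems, each of which is one positive definite linear system. The nodes $z_i$ are distinct and lie in $(0,u]$, since $j^2t^j\le j^24^{-j^2}\le1/4$. Unlike the algorithm of [16], ours keeps the reference multiplier $\lambda^0$ fixed and always drives the penalty parameter to infinity. We omit a stopping rule in order to study the infinite sequence.

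**Lemma 1** *Algorithm 1 terminates finitely. Hence Algorithm 2 is well defined, and*

$$t_k\le4^{-k-1},\qquad E_{t_k,v^{(j_k)}}(x^k)\le t_k^{\,j_k}\le t_k\qquad(k\ge1). \tag{10}$$

*Proof* The line search does not increase $P$, so the last term in (7) stays nonpositive. If rule (iii) is reached, then $\chi(x,g)>\tau$ and $\|g_F\|\le\tau/2$. The number $\chi(x,g)^2-\|g_F\|^2$ is the sum of $g_i^2$ over the active bounds whose inward direction is a descent direction. So the vector required in (iii) exists. In all three cases $\bar s>0$.

Since $t$ is fixed, the matrices $B_{FF}$ in rule (i) have bounded condition numbers. Thus $\langle g,d\rangle$ is at most a negative constant in cases (i) and (iii). Taylor's formula and the uniform continuity of $\nabla^2P$ then give an $s_*>0$, independent of the iterate, such that every $s\le\min\{\bar s,s_*\}$ passes the line search in each of the three cases.

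The accepted step therefore satisfies $s\ge s_*/2$ or $s=\bar s$. In case (iii), $\bar s\ge\min_i(b_i-a_i)$. In cases (i) and (ii), the step $s=\bar s$ strictly shrinks $F(x)$.

So every iteration either decreases $P$ by a fixed positive amount or shrinks $F(x)$. The first can happen only finitely often, and the second at most $n$ times in a row. This proves termination.

Finally, Steps 2 and 3 both give $t_{k+1}\le t_k/4$, and both enforce the second bound in (10). □

## 4 Convergence analysis

This section uses only that the data are of class $C^2$. We first express (10) in terms of problems (1) and (3).

**Proposition 1** *There is $C>0$ such that, for all $k\ge1$,*

$$\chi(x^k,\nabla_xL(x^k,\lambda^k))\le2t_k,\qquad \sigma(x^k,\lambda^k)\le2t_k+\|h(x^k)\|, \tag{11}$$

$$\chi(x^k,\nabla h(x^k)h(x^k))\le Ct_k, \tag{12}$$

$$\langle\nabla^2_{xx}L(x^k,\lambda^k)d,d\rangle\ge-t_k\|d\|^2\quad\text{for all } d\in T(x^k)\text{ with }\nabla h(x^k)^\top d=0. \tag{13}$$

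*Proof* Relations (11) and (13) follow from (4), (10) and $\|v^{(j)}\|\le1$. For (12), write

$$\nabla h(x^k)h(x^k)=t_k\nabla_xL(x^k,\lambda^k)-t_k\nabla_xL(x^k,\lambda^0).$$

Now use (11) and the boundedness of $\nabla_xL(\cdot,\lambda^0)$ on $\Omega$. □

**Theorem 2** *Let $x^k\to\bar x$ along an infinite index set $\mathcal K$.*

1. *The point $\bar x$ is stationary for (3).*
2. *If $\bar x$ is feasible, then $\sigma(x^k,\lambda^k)\to0$ along $\mathcal K$.*
3. *If $\{\lambda^k\}_{k\in\mathcal K}$ has a bounded subsequence, then $\bar x$ is a KKT point of (1).*
4. *If $x^0$ is feasible, then $\bar x$ is feasible and $f(\bar x)\le f(x^0)$.*

*Proof* Item 1 follows from (12) and the lower semicontinuity of $\chi$. Item 2 follows from (11).

For item 3, pass to a subsequence with $\lambda^k\to\bar\lambda$. Along it, $h(x^k)=t_k(\lambda^k-\lambda^0)\to0$. Hence $\sigma(\bar x,\bar\lambda)=0$ by (11).

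For item 4, relations (7), (10) and $h(x^0)=0$ give

$$f(x^k)+\langle\lambda^0,h(x^k)\rangle+\frac{\|h(x^k)\|^2}{2t_k}\le f(x^0)+O(t_k).$$

The first two terms are bounded, so $h(x^k)\to0$. Dropping the third term and taking limits gives $f(\bar x)\le f(x^0)$. □

*Remark 2* Item 2 says that feasible limit points satisfy the approximate KKT condition of [2]. They are therefore KKT points under the cone-continuity property [3], which is weaker than the CPLD condition used in [16, Remark 3]. Without some qualification, problem (1) may have no KKT point, as in Example 1 below.

## 5 Level boundedness results

We now add our only further hypothesis.

**Assumption A** The restrictions of $f$ and $h$ to $\Omega$ have subanalytic graphs.

Under this assumption, $P_{t,v}(x)$, its first two derivatives in $x$, and $E_{t,v}(x)$ are definable functions of $(t,v,x)$.

Let $x$ be a stationary point of $P_{t,v}$ on $\Omega$, and put $F=F(x)$. We call $x$ *nondegenerate* if $\nabla^2P_{t,v}(x)_{FF}$ is nonsingular and $\nabla P_{t,v}(x)_i\ne0$ for all $i\notin F$. We call a tilt $v$ *regular* if, for all but finitely many $t\in(0,1)$, every stationary point of $P_{t,v}$ is nondegenerate.

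**Lemma 2** *Under Assumption A, the tilts that are not regular form a nowhere dense set of measure zero.*

*Proof* Let $\mathcal B$ be the definable set of pairs $(t,v)\in(0,1)\times\mathbb R^n$ for which $P_{t,v}$ has a degenerate stationary point.

Fix $t$ and a face $\Phi$ with free set $F$. The map $G=-\nabla P_{t,0}/t$ is $C^1$ on $\Phi$, and a stationary point $x\in\Phi$ of $P_{t,v}$ satisfies $v_F=G_F(x)$. There are two ways for $x$ to be degenerate.

- If $\nabla^2P_{t,v}(x)_{FF}$ is singular, then $v_F$ is a critical value of $G_F:\Phi\to\mathbb R^{|F|}$. These values form a null set by Sard's theorem, which holds for $C^1$ maps between spaces of equal dimension.
- If $\nabla P_{t,v}(x)_i=0$ for some $i\notin F$, then $(v_F,v_i)$ lies in the image of $(G_F,G_i):\Phi\to\mathbb R^{|F|+1}$. This image is null because $\dim\Phi=|F|$.

There are finitely many faces, so each section of $\mathcal B$ at fixed $t$ is null. By Fubini's theorem, the section at fixed $v$ is null for almost every $v$.

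By Theorem 1(a), a tilt fails to be regular exactly when its section contains an interval. Such tilts therefore form a definable null set, which is nowhere dense. □

The next lemma shows that, for a regular tilt, degeneracy of the limit costs only fixed powers of $t$.

**Lemma 3** *Let Assumption A hold and let $v$ be regular. There are $\bar t\in(0,1)$, $p\in\mathbb N$, $q,q'\ge1$, $\kappa>1$ and finitely many maps $\xi:(0,\bar t\,]\to\Omega$, called branches, with the following properties.*

(a) *Each branch stays in one face $\Phi_\xi$. It has the form $\xi(t)=\varphi(t^{1/p})$, with $\varphi$ holomorphic near the closed disc of radius $\bar t^{1/p}$ about $0$. Either $\xi$ is constant, or*

$$\|\xi(t)-\varphi(0)\|=(c+o(1))\,t^\gamma\quad(t\to0)\qquad\text{for some } c>0,\ \gamma\in(0,q].$$

(b) *Let $t\le\bar t$, let $x$ lie in the affine hull of $\Phi_\xi$, and suppose $r=\|x-\xi(t)\|\le t^q$. Then $x\in\Phi_\xi$ and $E_{t,v}(x)\le t^{-2}r$. The Newton step for $P_{t,v}$ at $x$ is defined, and it gives a point $x'\in\Phi_\xi$ with $\|x'-\xi(t)\|\le r^\kappa$.*

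(c) *If $t\le\bar t$, $x\in\Omega$ and $E_{t,v}(x)\le t^{q'}$, then some branch satisfies $x\in\Phi_\xi$ and $\|x-\xi(t)\|\le t^{q+1}$.*

*Proof* Write $g=\nabla P_{t,v}$ and $H=\nabla^2P_{t,v}$. We shall reduce $\bar t$ finitely many times.

*Proof of (a).* Let $S(t)$ be the nonempty zero set of $E_{t,v}$. For small $t$, its points are nondegenerate stationary points. At each of them $H_{FF}$ is nonsingular and positive semidefinite, hence positive definite.

By the inverse function theorem, $S(t)$ meets each face in a discrete set. So $S(t)$ is finite by Theorem 1(a). Theorem 1(b) gives finitely many definable branches whose values at $t$ make up $S(t)$. By Theorem 1(a), each branch stays in one face for small $t$.

The branches are bounded, so their Puiseux series have no negative exponents. A common denominator $p$ gives (a), provided that $q$ is at least each of the finitely many exponents $\gamma$.

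*Proof of (b).* By Theorem 1(d), the second derivatives of $f$ and $h$ are Hölder continuous on $\Omega$, with some exponent $\alpha\in(0,1]$. The bounds on $g$ and $H$, and the Hölder constant of $H$, are $O(1/t)$. Thus, for small $t$ and all $x,y\in\Omega$,

$$\|g(x)\|\le t^{-2},\qquad\|H(x)\|\le t^{-2},\qquad\|H(x)-H(y)\|\le t^{-2}\|x-y\|^\alpha. \tag{14}$$

By Theorem 1(c), there is $\ell\ge1$ such that, for small $t$, every branch with free set $F$ satisfies

$$\begin{gathered}H(\xi(t))_{FF}\succeq2t^\ell I,\qquad |g_i(\xi(t))|\ge2t^\ell\quad(i\notin F),\\ \min\{\xi_i(t)-a_i,\ b_i-\xi_i(t)\}\ge2t^\ell\quad(i\in F).\end{gathered} \tag{15}$$

Choose $q\ge2(\ell+2)/\alpha$, large enough also for (a), and set $\kappa=1+\alpha/2$.

Let $x$ be as in (b), and abbreviate $\xi=\xi(t)$. By (14) and (15), $x\in\Phi_\xi$ and $H(x)_{FF}\succeq t^\ell I$. Also $g_i(x)$ has the sign of $g_i(\xi)$ for $i\notin F$. Since $g_F(\xi)=0$, we obtain

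$$\vartheta_{t,v}(x)=0,\qquad\chi(x,g(x))=\|g_F(x)\|\le t^{-2}r.$$

Moreover, $P_{t,v}(x)-P_{t,v}(x^0)\le P_{t,v}(x)-P_{t,v}(\xi)\le t^{-2}r$. This proves the bound on $E_{t,v}(x)$.

The point $x'=x+d$ given by (6) lies in the affine hull of $\Phi_\xi$, and

$$(x'-\xi)_F=H(x)_{FF}^{-1}\int_0^1\big[H(x)-H(\xi+s(x-\xi))\big]_{FF}\,(x-\xi)_F\,ds.$$

Hence $\|x'-\xi\|\le t^{-\ell-2}r^{1+\alpha}\le r^\kappa$, because $r^{\alpha/2}\le t^{\ell+2}$. Since $r^\kappa\le t^q$, we also have $x'\in\Phi_\xi$.

*Proof of (c).* Define

$$\eta(t)=\min\{E_{t,v}(x)\mid x\in\Omega,\ \operatorname{dist}(x,S(t))\ge t^{q+1}\},$$

with $\eta(t)=1$ if the set is empty. This function is definable, and it is positive by compactness and lower semicontinuity. By Theorem 1(c), there is $q'>\ell$ with $\eta(t)>t^{q'}$ for small $t$.

So $E_{t,v}(x)\le t^{q'}$ implies $\|x-\xi(t)\|<t^{q+1}$ for some branch. By (15), the free coordinates of $\xi(t)$ are free at $x$. For any other index $i$, (14) and (15) give

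$$|g_i(x)|\ge t^\ell>t^{q'}\ge\chi(x,g(x)),$$

so $i\notin F(x)$. Once $\bar t<\min_i(b_i-a_i)$, the active bound at $x$ must be the one active at $\xi(t)$. Thus $x\in\Phi_\xi$. □

We now show that Step 1 moves along a branch from $t$ to $t^2$.

**Lemma 4** *In the setting of Lemma 3, the following holds for every sufficiently large multiple $j$ of $p$, every $u\in(0,1/4]$ and every branch $\xi$. Put $t=u^j$, and let $x\in\Phi_\xi$ satisfy $r=\|x-\xi(t)\|\le t^{q+1}$. Then Step 1 of Algorithm 2, run from $x$ with the data $(j,u,v)$, is completed, and*

$$x^+\in\Phi_\xi,\qquad\|x^+-\xi(t^2)\|\le t^{2j+4}. \tag{16}$$

*If $\xi$ is constant, then also $\|x^+-\xi(t^2)\|\le r^2$.*

*Proof* We have $t\le4^{-j}$, so each requirement below that $j$ be large is independent of $u$ and $x$.

Let $M$ bound all the functions $\varphi$ on the disc in Lemma 3(a), and let $(3/4)^j\le\bar t$. Since $p$ divides $j$, the function

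$$\psi(z)=\varphi(z^{j/p})$$

is holomorphic near the disc $|z|\le3/4$ and is bounded by $M$ on it. For $0<z\le1/4$ it equals $\xi(z^j)$. Cauchy's estimate gives $\|\psi'(z)\|\le2M$ for $|z|\le1/4$.

*Step 1.1.* By Bernoulli's inequality, $t\ge z_i^j\ge t(1-j^3t^j)\ge t/2$. For large $j$,

$$\|x-\psi(z_i)\|\le t^{q+1}+Mj^2t^j\le(t/2)^q\le(z_i^j)^q.$$

Lemma 3(b) therefore applies $j$ times with the parameter $z_i^j$. It gives

$$y^{(i)}\in\Phi_\xi,\qquad\|y^{(i)}-\psi(z_i)\|\le\|x-\psi(z_i)\|^{\kappa^j}\le t^{\kappa^j}. \tag{17}$$

*Step 1.2.* We have $\hat x=\sum_i\beta_iy^{(i)}$, with the Lagrange weights

$$\beta_i=\prod_{l\ne i}\frac{u^2-z_l}{z_i-z_l}.$$

They sum to one, so $\hat x$ lies in the affine hull of $\Phi_\xi$. Since $|u^2-z_l|\le u$ and $|z_i-z_l|\ge ut^j$, we have $|\beta_i|\le t^{-j^3}$.

Let $\omega(z)=\prod_l(z-z_l)$. Hermite's formula for the interpolation error is

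$$\psi(u^2)-\sum_i\beta_i\psi(z_i)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3/4}\frac{\omega(u^2)}{\omega(\zeta)}\,\frac{\psi(\zeta)}{\zeta-u^2}\,d\zeta.$$

On the contour, $|\zeta-z_l|\ge1/2$ and $|\zeta-u^2|\ge1/2$. Since $2u\le u^{1/2}$, the norm of the right-hand side is at most $2M(2u)^{j^2}\le2Mt^{j/2}$. Together with (17), this yields

$$\|\hat x-\xi(t^2)\|\le2Mt^{j/2}+j^2t^{\kappa^j-j^3}\le(t^2)^q \tag{18}$$

for large $j$, because $\kappa>1$.

*Step 1.3.* By (18) and Lemma 3(b), $\hat x\in\Phi_\xi$, and the $j$ Newton steps are defined and stay in $\Phi_\xi$. For large $j$,

$$\|x^+-\xi(t^2)\|\le\|\hat x-\xi(t^2)\|^{\kappa^j}\le t^{\kappa^j}\le t^{2j+4}.$$

Finally, suppose that $\xi$ is constant. Then the interpolation error vanishes, and the middle term in (17) equals $r^{\kappa^j}$. As $r\le t$,

$$\|\hat x-\xi(t^2)\|\le j^2t^{\kappa^j-1-j^3}\,r\le r$$

for large $j$. Hence $\|x^+-\xi(t^2)\|\le r^{\kappa^j}\le r^2$. □

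**Theorem 3** *Under Assumption A, the sequence $\{j_k\}$ is bounded. Equivalently, all but finitely many iterations of Algorithm 2 are successful.*

*Proof* By Lemma 2, the unit ball contains a rational regular tilt $v$. Fix it, together with the objects of Lemma 3. By (8), $v^{(j)}=v$ on arbitrarily long blocks of consecutive integers. So there are arbitrarily large multiples $j$ of $p$ with $v^{(j)}=v$.

Take such a $j\ge\max\{q,q',8\}$, large enough for Lemma 4 and for the requirements below. These depend only on the branches. Levels increase one at a time, so it suffices to prove that the algorithm never leaves level $j$ if it reaches it.

Suppose that $k_0$ is the first index with $j_{k_0}=j$. By (10) and Lemma 3(c), some branch $\xi$ satisfies

$$x^k\in\Phi_\xi,\qquad r_k:=\|x^k-\xi(t_k)\|\le t_k^{q+1} \tag{19}$$

for $k=k_0$. We show by induction that every iteration $k\ge k_0$ is successful and that (19) persists with the same branch.

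Assume that (19) holds up to index $k$ and that iterations $k_0,\dots,k-1$ were successful. By Lemma 4, the trial point $x^+$ exists and satisfies (16). Lemma 3(b), with the parameter $t_k^2$, gives

$$E_{t_k^2,v}(x^+)\le t_k^{-4}\,t_k^{2j+4}=t_k^{2j}.$$

This is the first test in (9). Write $s_k=\|x^+-x^k\|$. The second test requires

$$s_k\le u_k,\qquad\text{and also}\quad s_k\le js_{k-1}^2\ \text{ if }k>k_0. \tag{20}$$

(a) Suppose that $\xi$ is not constant. Lemma 3(a), (16), (19) and $\gamma\le q$ give $s_k=(c+o(1))t_k^\gamma$, with the $o(1)$ term tending to zero uniformly as $t_k\to0$. Since $t_k\le4^{-j}$, for large $j$ we have

$$\tfrac c2\,t_k^\gamma\le s_k\le2c\,t_k^\gamma.$$

The same bounds hold at index $k-1$ if $k>k_0$. For large $j$, it follows that $s_k\le2c\,u_k^{j\gamma}\le u_k$. If $k>k_0$, then $t_k=t_{k-1}^2$, and so $s_k\le(8/c)s_{k-1}^2\le js_{k-1}^2$.

(b) Suppose that $\xi$ is constant. The last assertion of Lemma 4 gives $r_k/2\le s_k\le2r_k$, and likewise at index $k-1$ if $k>k_0$. Hence $s_k\le2t_k^2\le u_k$. If $k>k_0$, then $s_k\le2r_k\le2r_{k-1}^2\le8s_{k-1}^2$.

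In both cases (20) holds, so iteration $k$ is successful. Finally, (16) gives $x^{k+1}\in\Phi_\xi$ and $r_{k+1}\le t_{k+1}^{j+2}\le t_{k+1}^{q+1}$. This completes the induction. □

We can now prove the main result.

**Theorem 4** *Let $f$ and $h$ be of class $C^2$ and satisfy Assumption A. Run Algorithm 2 from any $(x^0,\lambda^0)\in\Omega\times\mathbb R^m$. Then there are $\bar x\in\Omega$, integers $\bar\jmath$ and $\bar k$, and a constant $C$ such that the following hold for all $k\ge\bar k$.*

1. *Iteration $k$ solves $\bar\jmath^{\,3}+\bar\jmath$ subproblems, and $u_{k+1}=u_k^2$.*
2. *The whole sequence $\{x^k\}$ converges to $\bar x$, with*
$$\|x^{k+1}-\bar x\|\le3\bar\jmath\,\|x^k-\bar x\|^2,\qquad\|x^k-\bar x\|\le2u_k.$$
3. *Either $\bar x$ is feasible and $\sigma(x^k,\lambda^k)\le Cu_k$, or $\bar x$ is an infeasible stationary point of (3) and $\chi(x^k,\nabla h(x^k)h(x^k))\le Cu_k$. The first alternative holds if $x^0$ is feasible.*
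4. *If $\{\lambda^k\}$ is bounded, then $\bar x$ is a KKT point, and the distance from $\lambda^k$ to its multiplier set is at most $Cu_k$.*

*In particular, for $\varepsilon\in(0,1/4]$, the bounds $2u_k$ and $Cu_k$ fall below $\varepsilon$ after at most*

$$(\bar\jmath^{\,3}+\bar\jmath)\log_2\log_2(1/\varepsilon)+C'$$

*subproblems in total, where $C'$ does not depend on $\varepsilon$.*

*Proof* By Theorem 3, all late iterations are successful and have the same level $\bar\jmath$. This gives item 1.

For these iterations, (9) shows that $s_k=\|x^{k+1}-x^k\|$ satisfies $s_k\le u_k$ and $s_{k+1}\le\bar\jmath s_k^2$. Since $u_k\to0$, we can choose $\bar k$ so that $s_{k+1}\le s_k/4$ for $k\ge\bar k$. Then $\{x^k\}$ converges to some $\bar x$, and

$$\tfrac23s_k\le\|x^k-\bar x\|\le\tfrac43s_k.$$

Therefore $\|x^{k+1}-\bar x\|\le\frac43\bar\jmath s_k^2\le3\bar\jmath\|x^k-\bar x\|^2$, and item 2 follows.

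If $h(\bar x)=0$, then $\|h(x^k)\|=O(\|x^k-\bar x\|)=O(u_k)$. Since $t_k\le u_k$, item 3 follows from (11), (12) and Theorem 2.

If $\{\lambda^k\}$ is bounded, then $\bar x$ is a KKT point by Theorem 2. For large $k$ we have $\mathcal N_\Omega(x^k)\subset\mathcal N_\Omega(\bar x)$, so (11) gives

$$\chi(\bar x,\nabla_xL(\bar x,\lambda^k))\le2t_k+O(\|x^k-\bar x\|)=O(u_k).$$

The multiplier set is the nonempty polyhedron $\{\lambda\mid-\nabla_xL(\bar x,\lambda)\in\mathcal N_\Omega(\bar x)\}$. Hoffman's error bound [22] now gives item 4.

Finally, $u_k\le4^{-2^{k-\bar k}}$ for $k\ge\bar k$. By Lemma 1, the iterations before $\bar k$ use a finite number of subproblems, which does not depend on $\varepsilon$. This gives the total count. □

*Remark 3* The enumeration (8) serves only to make the method deterministic. Suppose instead that one vector is drawn uniformly from the unit ball and used at every level. By Lemma 2 it is almost surely regular, and the same proofs give Theorems 3 and 4 with probability one.

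*Remark 4* Measured per subproblem, the guaranteed R-order is $2^{1/(\bar\jmath^{3}+\bar\jmath)}$. It exceeds one but depends on the problem. Only a finite order can be expected from a fixed number of derivatives per step, even for simple roots of scalar equations [10].

## 6 Examples

The first example shows what the extrapolation gains.

*Example 1* Consider minimizing $x$ subject to $x^2=0$ and $x\in[-1,1]$. The solution $\bar x=0$ has no Lagrange multiplier, so the local sSQP theory recalled in Sect. 1 does not apply. Since $0$ is the only stationary point of (3), Theorem 4 shows that $x^k\to0$ Q-quadratically and $\sigma(x^k,\lambda^k)\to0$ R-quadratically from every start.

To see the mechanism, take $\lambda^0=0$ and $v=0$. The only branch is $\xi(t)=-(t/2)^{1/3}$. A Newton step for $P_{t,0}$ maps $x\in(-1,0)$ to $\frac23x-t/(6x^2)$, whose absolute value is at least $\frac23|x|$. Newton steps alone therefore need at least a constant times $\log(1/t)$ subproblems to move from $\xi(t)$ to $\xi(t^2)$, however the parameter is varied. In contrast, $z\mapsto\xi(z^3)$ is linear, and interpolation in $z$ reproduces it exactly.

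The second example shows that Assumption A cannot be replaced by infinite differentiability. It adapts the classical nested-interval argument for the optimality of bisection.

**Proposition 2** *Let $\Omega=[-1,1]$ and $h\equiv0$. Consider a deterministic method that selects points $y_1,y_2,\dots\in\Omega$ using the values and all derivatives of $f$ at earlier points. There is $f\in C^\infty$ for which (1) has a unique KKT point $\bar x$ and*

$$|y_i-\bar x|\ge4^{-i},\qquad\sigma(y_i,\lambda)\ge\min\{1/i!,\,1/4\}\qquad\text{for all } i\ge1\text{ and all }\lambda.$$

*Proof* Fix two continuous functions $A_0,A_1$ on $[-1,1]$, both equal to $|s|$ near $s=\pm1$, with the following properties.

- $A_0$ is $C^\infty$ and constant on $[-\frac34,-\frac14]$. It is nonincreasing to the left of this interval and nondecreasing to the right.
- $A_1$ is $C^\infty$ except at $-\frac12$ and equals $|s+\frac12|-1$ on $[-\frac34,-\frac14]$. It satisfies $\operatorname{sign}(s+\frac12)A_1'(s)\ge1$ for $s\neq-\frac12$.

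Put $r_i=4^{-i}$. We construct continuous functions $f_i$ and intervals $I_i=[c_i-r_i,c_i+r_i]$ such that $f_i$ is $C^\infty$ except at $c_i$, and

$$f_i(x)=f_i(c_i)+\frac{|x-c_i|}{i!}\ \text{ on } I_i,\qquad\operatorname{sign}(x-c_i)f_i'(x)\ge\frac1{i!}\ \text{ for } x\ne c_i.$$

Start with $f_0(x)=|x|$ and $c_0=0$. When the method selects $y_{i+1}$, let $\delta=1$ if $y_{i+1}\ge c_i$, and $\delta=-1$ otherwise. Keep $f_{i+1}=f_i$ outside $I_i$, and on $I_i$ set

$$f_{i+1}(x)=f_i(c_i)+\frac{r_i}{i!}\cdot\frac{A_1(s)+iA_0(s)}{i+1},\qquad s=\frac{\delta(x-c_i)}{r_i}.$$

The required properties hold with $c_{i+1}=c_i-\delta r_i/2$, and $\operatorname{dist}(y_{i+1},I_{i+1})\ge r_{i+1}$. Answer the query using $f_{i+1}$. Later changes occur only in $I_{i+1}$, so this answer remains valid.

The intervals shrink to a point $\bar x\in[-\frac34,\frac34]$, and the functions $f_i$ converge uniformly to a function $f$ that is $C^\infty$ away from $\bar x$. For each $l\ge1$, its $l$th derivative on $I_i\setminus I_{i+1}$ is $O(r_i^{1-l}/i!)$, which tends to zero. Hence $f$ is $C^\infty$ at $\bar x$ too.

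For $x\ne\bar x$, the derivative $f'(x)$ has the sign of $x-\bar x$, so $\bar x$ is the only KKT point. By construction, $|y_i-\bar x|\ge r_i$ and $|f'(y_i)|\ge1/i!$. The endpoint of $\Omega$ in the direction $-f'(y_i)$ is at distance at least $1/4$ from $y_i$, which gives the bound on $\sigma$. □

## 7 Conclusions

For $C^2$ subanalytic problems on a compact box, we have replaced the subsequential alternative of [16, Theorem 2] by quadratic convergence of the whole primal sequence, with bounded work per iteration. The modified method needs no regularity of the limit. It also covers infeasible problems and problems without multipliers.

The result is asymptotic and assumes exact arithmetic. We give no explicit bound on the final level or on the length of the initial phase, and we report no numerical tests. The closely spaced nodes in Step 1 would require high precision in an implementation. Better conditioned node sets, and bounds on the level in terms of the degree for polynomial data, are natural next questions.
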